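\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{theoremMain}{Theorem}
\renewcommand{\thetheoremMain}{\Alph{theoremMain}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\Xl}{X_{\lim}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Stochastic Gradient Descent Can Converge Almost Surely\\ When Every Global Minimum Is Linearly Unstable}
\author{Claude}
\date{Autonomous unpublished manuscript}

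\begin{document}
\maketitle

\begin{abstract}
Chemnitz and Engel attach a Lyapunov exponent to each global minimum of an overparameterized regression problem. They prove that stochastic gradient descent (SGD) avoids minima with positive exponent, provided that these minima satisfy a regularity condition. Their corresponding theorem for gradient descent needs no such condition. We show that for SGD the conclusion can fail completely without it. We construct a smooth model with five parameters and four training examples, satisfying all their other hypotheses, in which every global minimum has the same, arbitrarily large, positive exponent. Nevertheless SGD converges to a global minimum with probability one, and the loss decays like $1/n$. We also prove that two features of the example are unavoidable. In any model satisfying these hypotheses, almost surely, SGD can converge to a minimum with positive exponent only if the convergence is slower than exponential and the Gram matrix of the neural tangent kernel at the limit splits into blocks.
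\end{abstract}

\section{Introduction}

An overparameterized model typically has a continuum of parameter vectors that fit the training data exactly, and the training algorithm decides which of them is returned. Dynamical stability is a common way to constrain this choice \citep{WuMaE,MaYing}. One linearizes the algorithm at a global minimum and discards the minimum if the linearization is unstable. For gradient descent with learning rate $\eta$, this reasoning is justified by the center-stable manifold theorem. Under mild global hypotheses, a randomly initialized run does not converge to a minimum whose Hessian has an eigenvalue larger than $2/\eta$, whatever the remaining eigenvalues are.

For stochastic gradient descent, the linearization at a minimum $x^*$ is a product of random matrices. \citet{CE} identified the top Lyapunov exponent $\lambda(x^*)$ of this product as the relevant quantity. They proved that $x^*$ lies in the support of the limit of SGD if $\lambda(x^*)<0$, and does not if $\lambda(x^*)>0$. Their theorem assumes that $x^*$ is \emph{regular}, an algebraic condition on the gradients of the network at $x^*$ which gives access to a spectral gap theorem.

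One might expect regularity to be an artifact of the method. If $\lambda(x^*)>0$, then for almost every sequence of training examples the linearization expands Lebesgue-almost every vector exponentially, whether or not $x^*$ is regular. Moreover, the initial point has a density, and only finitely many smooth maps are involved. The purpose of this paper is to show that this expectation is wrong, and to establish what can be said without regularity.

\subsection{Contributions}

\begin{itemize}
\item We construct a smooth model in which all global minima have positive Lyapunov exponent, while SGD converges to a global minimum almost surely (Theorem~\ref{thm:A}). The convergence is global, has a polynomial rate, and does not occur in finite time. The linear criterion discards every minimum of this model, yet every minimum belongs to the support of the limit.
\item We prove two restrictions on any such example (Theorem~\ref{thm:B}). The gradients of the network at the limit must split into two mutually orthogonal groups, and the convergence cannot be exponentially fast. Neither statement requires the Jacobians of the SGD steps at the limit to be invertible.
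\item We show that the first restriction cannot be strengthened to a statement about the support of the limit, even for real-analytic models (Proposition~\ref{prop:supp}).
\end{itemize}

The example combines two ingredients. Three training examples generate a random matrix product with positive exponent, which arbitrarily small perturbations turn into a product that eventually vanishes. The fourth example drives a slowly decaying coordinate, which acts as a clock. As the clock runs, the model passes through smaller and smaller perturbations of this kind. It stays at each one long enough for SGD to draw the vanishing product by chance.

\subsection{Related Literature}

The closest work is \citet{CE}; see also the survey by \citet{CEKK}. Avoidance of unstable fixed points has been proved for randomized coordinate descent by \citet{ChenLiLi}, and for non-autonomous iterations with a common invariant splitting by \citet{MusatBoumal}. The former use the fact that a trajectory converging exponentially fast to a given fixed point lies on a random invariant manifold, an idea that goes back to \citet{Ruelle}. In Theorem~\ref{thm:B}~(ii), the additional difficulty is that the limit ranges over a continuum and depends on the whole sequence of training examples.

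Several known examples show convergence to points that look unstable. \citet{Ziyin} show that SGD can converge to local maxima, through a linearization that contracts almost surely. \citet{LiHu} give a nonsmooth example of convergence to a repulsive point. \citet[Remark~2.7]{MusatBoumal} exhibit two unstable matrices with a vanishing product; the exponent of their random product is $-\infty$. Sign changes of Lyapunov exponents under nonlinear perturbations are classical for non-autonomous equations with specially designed time dependence \citep{Perron,IzobovIlin}. In a study of the integrability conditions in random stable manifold theorems, \citet{ScheutzowVorkastner} construct a system on the line whose fixed point has positive exponent and attracts in probability. Such integrability conditions hold automatically for finitely many smooth maps. We know of no earlier example of almost sure attraction despite a positive exponent for i.i.d.\ compositions of finitely many smooth maps.

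The Lyapunov exponent of a random product depends continuously on the matrices as long as they are invertible \citep{AEV}. It is well known that vanishing products destroy continuity in the singular case; see the discussion in that paper and the systematic study by \citet{DDGK}. Our construction starts from this discontinuity and realizes it along the trajectories of a single smooth system.

\subsection{Organization of the Paper}

Section~\ref{sec:setting} introduces the setting, states the results, and lists what remains open. Section~\ref{sec:proofs} contains the proofs, beginning with an overview in Section~\ref{sec:overview}.

\section{Setting and Main Result}\label{sec:setting}

\subsection{Network Model and Learning Algorithm}

We work in the setting of \citet{CE}, with the square loss. A smooth network function $\mathfrak F$ with $D$ parameters and $N<D$ training pairs $(y_i,z_i)$ determine the residuals
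\[
F_i(x):=\mathfrak F(x,y_i)-z_i,\qquad x\in\R^D,\quad i\in[N]:=\{1,\dots,N\}.
\]
Any $N$ smooth functions arise in this way: take $y_i=e_i\in\R^N$, $z_i=0$ and $\mathfrak F(x,y)=\langle y,F(x)\rangle$, where $F:=(F_1,\dots,F_N)^\top$. We therefore specify a model by its residuals. Put
\[
\cL_i:=\tfrac12F_i^2,\qquad \cL:=\frac1N\sum_{i=1}^N\cL_i,\qquad \cM:=\{x\in\R^D:F(x)=0\}.
\]
For a learning rate $\eta>0$, let $\cG_i(x):=x-\eta\nabla\cL_i(x)$ and $\cG(x):=x-\eta\nabla\cL(x)$. Stochastic gradient descent is the Markov chain
\[
X_{n+1}=\cG_{\xi_{n+1}}(X_n),
\]
where the $\xi_n$ are independent, uniform on $[N]$, and independent of $X_0$. We write $\Prob_x$ and $\E_x$ for the chain started at $x$. If $X_n$ converges to a point of $\cM$, we call this point $\Xl$. Any event mentioning $\Xl$ includes the requirement that this limit exists. The closed set $\supp(\Xl)$ consists of those $x^*\in\cM$ for which every neighborhood contains $\Xl$ with positive probability.

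The standing hypotheses of \citet{CE} are the following.
\begin{itemize}
\item[(H1)] At every $x^*\in\cM$, the vectors $\nabla F_1(x^*),\dots,\nabla F_N(x^*)$ are linearly independent.
\item[(H2)] The law of $X_0$ is equivalent to Lebesgue measure.
\item[(H3)] Under each of the maps $\cG,\cG_1,\dots,\cG_N$, preimages of Lebesgue-null sets are null.
\end{itemize}
By (H2) and (H3), the chain almost surely never visits a given null set. By the inverse function theorem, (H3) holds if the Jacobian determinants of these maps are non-zero almost everywhere.

\subsection{Linear Stability}

For $x^*\in\cM$, the Jacobian $\cG_i'(x^*)=I-\eta\nabla F_i(x^*)\nabla F_i(x^*)^\top$ is the identity on the tangent space of $\cM$. It preserves the normal space $\mathcal N(x^*)$, which is spanned by the gradients. The Lyapunov exponent of $x^*$ is
\[
\lambda(x^*):=\inf_{n\ge1}\frac1n\E\log\big\|\cG'_{\xi_n}(x^*)\cdots\cG'_{\xi_1}(x^*)|_{\mathcal N(x^*)}\big\|\in[-\infty,\infty).
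\]
The infimum is also a limit, and by Kingman's theorem the same limit is attained almost surely without the expectation. The function $\lambda$ is upper semicontinuous. Let $G_x:=(\langle\nabla F_i(x),\nabla F_j(x)\rangle)_{i,j\in[N]}$ be the Gram matrix of the neural tangent kernel.

\begin{definition}
A minimum $x^*\in\cM$ is \emph{connected} if $[N]$ cannot be partitioned into two non-empty sets such that $[G_{x^*}]_{ij}=0$ whenever $i$ and $j$ lie in different sets. It is \emph{regular} if it is connected and $\eta\|\nabla F_i(x^*)\|^2\notin\{1,2\}$ for all $i$.
\end{definition}

\begin{theorem}[{\citealp[Theorem~B]{CE}}]\label{thm:CE}
Assume \textup{(H1)--(H3)} and let $x^*\in\cM$ be regular. If $\lambda(x^*)<0$, then $x^*\in\supp(\Xl)$. If $\lambda(x^*)>0$, then $x^*\notin\supp(\Xl)$.
\end{theorem}

\subsection{Main Result}

Our main result shows that, without regularity, the second assertion of Theorem~\ref{thm:CE} can fail at all minima simultaneously.

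\begin{theoremMain}\label{thm:A}
Let $\eta>0$ and $\Lambda>0$. There are $C^\infty$ functions $F_1,\dots,F_4:\R^5\to\R$ satisfying \textup{(H1)} and \textup{(H3)} with the following properties.
\begin{enumerate}
\item[(i)] The set $\cM$ is a line. The exponent $\lambda$ is constant on $\cM$ and larger than $\Lambda$.
\item[(ii)] For every initial distribution satisfying \textup{(H2)}, SGD converges to a point of $\cM$ almost surely, and $\supp(\Xl)=\cM$. Moreover, almost surely,
\[
\lim_{n\to\infty}\sqrt n\,\|X_n-\Xl\|=2\qquad\text{and}\qquad\lim_{n\to\infty}\eta\,n\,\cL(X_n)=1.
\]
\end{enumerate}
\end{theoremMain}

By Jensen's inequality, all positive moments of the linearization grow exponentially in this model. Its minima are therefore also unstable in the moment sense of \citet{WuMaE} and \citet{MaYing}.

In the example, the minima are not connected and the convergence is not exponential. Both features are forced.

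\begin{theoremMain}\label{thm:B}
Consider any smooth model satisfying \textup{(H1)--(H3)}. Almost surely on the event $\{\lambda(\Xl)>0\}$,
\begin{enumerate}
\item[(i)] the minimum $\Xl$ is not connected, and
\item[(ii)] $\displaystyle\limsup_{n\to\infty}\frac1n\log\|X_n-\Xl\|=0$.
\end{enumerate}
\end{theoremMain}

Thus the connected minima with positive exponent have total probability zero, even when $\eta\|\nabla F_i\|^2\in\{1,2\}$ for some $i$. They may still lie in the support.

\begin{proposition}\label{prop:supp}
For every $\eta>0$ there is a real-analytic model with $N=3$ and $D=5$, satisfying \textup{(H1)} and \textup{(H3)}, which has a connected minimum $x^*$ with $\lambda(x^*)>0$ such that $x^*\in\supp(\Xl)$ under \textup{(H2)}.
\end{proposition}

\subsection{Possible Extensions and Outlook}

The model in Theorem~\ref{thm:A} is tuned to the learning rate, and we make no claim that its behavior is typical. It uses functions that vanish to infinite order on $\cM$. We do not know whether $\Prob(\lambda(\Xl)>0)$ can be positive for a real-analytic model. We also leave open the fastest possible rate of convergence to an unstable minimum: Theorem~\ref{thm:A} achieves $n^{-1/2}$, while Theorem~\ref{thm:B} excludes only exponential rates.

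The proof of Theorem~\ref{thm:B}~(ii) uses only that the steps are finitely many smooth maps which satisfy (H3) and fix $\cM$ pointwise. It therefore applies to mini-batch SGD as well.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Overview}\label{sec:overview}

In Section~\ref{sec:linear} we find three SGD matrices with large exponent that are extremely well approximated by triples with a vanishing product. The exponent is bounded from below by averaging over a parameter, in the spirit of \citet{Herman} and \citet{DDGK}. Section~\ref{sec:model} builds the nonlinear model, and Section~\ref{sec:conv} proves Theorem~\ref{thm:A} and Proposition~\ref{prop:supp}. In these three sections we take $\eta=1$. The general case follows on dividing all residuals by $\sqrt\eta$.

The proof of Theorem~\ref{thm:B} is independent of the construction. Section~\ref{sec:prelim} collects two standard estimates. Part~(i) is proved in Section~\ref{sec:connected}, using record times similar to those of \citet{KarlssonMargulis} and \citet{GouezelKarlsson}. Part~(ii) is proved in Section~\ref{sec:exp}, using a simple form of the avalanche principle of \citet{GoldsteinSchlag}.

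For a family of matrices $(A_i)$ and a word $\mathbf w=(i_1,\dots,i_\ell)$ we write $A_{\mathbf w}:=A_{i_\ell}\cdots A_{i_1}$, and similarly for maps. The empty word gives the identity.

\subsection{A Family of Singular Matrix Products}\label{sec:linear}

Let $m=2^K$ with an integer $K\ge1$. Define vectors in $\R^3$ by
\[
g_1(\theta):=\tfrac1{\sqrt3}\,e_1+\sqrt{\tfrac23}\,(\sin\theta\,e_2-\cos\theta\,e_3),\qquad
g_2:=\sqrt{\tfrac32}\,e_1,\qquad g_3:=\sqrt2\,(me_1+e_2),
\]
and $q(\theta):=\cos\theta\,e_2+\sin\theta\,e_3$. The vectors $g_1,g_2,g_3$ are linearly independent whenever $\cos\theta\ne0$. Put $A_i:=I-g_ig_i^\top$ for $i\le3$, and $A_4:=I$. Only $A_1$ depends on $\theta$. It is the orthogonal projection onto $g_1^\perp$, while
\[
A_2=\begin{pmatrix}-\frac12&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad
A_3=\begin{pmatrix}1-2m^2&-2m&0\\-2m&-1&0\\0&0&1\end{pmatrix}.
\]
Since $\|A_1g_2\|^2=\frac32-\frac12=1$, the matrix $A_1A_2A_1=A_1-(A_1g_2)(A_1g_2)^\top$ is the orthogonal projection onto $\{g_1,g_2\}^\perp$. That is,
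\begin{equation}\label{eq:P}
P:=A_1A_2A_1=qq^\top.
\end{equation}
Consequently, for every product $W$ of copies of $A_2$ and $A_3$,
\begin{equation}\label{eq:PWP}
PWP=(W_{22}\cos^2\theta+\sin^2\theta)\,P.
\end{equation}
Let $\lambda_0(\theta)$ be the top Lyapunov exponent of the i.i.d.\ uniform product of $A_1(\theta),A_2,A_3,A_4$.

\begin{lemma}\label{lem:linear}
For every $\Lambda>0$ there are $m\ge2$, angles $\theta^*,\theta_1,\theta_2,\ldots\in[\pi/4,\arctan\sqrt2]$, and words $\mathbf w_j$ in the letters $1,2,3$ of length $\ell_j=O(j!)$, such that
\[
A_{\mathbf w_j}(\theta_j)=0,\qquad|\theta_j-\theta^*|\le e^{-(j+1)!},\qquad\lambda_0(\theta^*)>\Lambda.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: vanishing products.} Choose integers $k_j$ with $j!\le k_j<2\,j!$ for $j\ge1$. Any such sequence is strictly increasing. Put
\[
\delta_j:=16^{-k_j},\qquad V_j:=A_2^{2K+2+4k_j}A_3,\qquad W_j:=A_3V_1^2\cdots V_j^2,\qquad t_j:=-(W_j)_{22},
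\]
with $W_0=A_3$ and $t_0=1$. Restrict these matrices to the span of $e_1,e_2$ and conjugate by $\operatorname{diag}(2m,1)$. This preserves the $(2,2)$ entries and turns $-A_3$ and $-V_j$ into
\[
\begin{pmatrix}2m^2-1&4m^2\\1&1\end{pmatrix}\qquad\text{and}\qquad
Z_j:=\begin{pmatrix}\beta\delta_j&\delta_j\\1&1\end{pmatrix},\qquad\beta:=\frac{2m^2-1}{4m^2}\in(0,\tfrac12).
\]
Hence $t_j$ is the second entry of the row vector $r_j:=(1,1)Z_1^2\cdots Z_j^2$. By induction, both entries of $r_j$ lie between $1$ and $\prod_{i\le j}(1+\delta_i)^2\le e^{2/15}<2$. Since $Z_j^2(0,1)^\top=(0,1)^\top+\delta_j(1+\beta\delta_j,1)^\top$, we get
\[
2\delta_j\le t_j-t_{j-1}\le5\delta_j.
\]
Therefore $t_j$ increases to some $t^*\in[1,2]$, and
\begin{equation}\label{eq:tail}
2\delta_j\le t^*-t_{j-1}\le6\delta_j.
\end{equation}
Set $\theta_j:=\arctan\sqrt{t_j}$ and $\theta^*:=\arctan\sqrt{t^*}$. By \eqref{eq:PWP}, the product $PW_jP$ vanishes at $\theta=\theta_j$. Let $\mathbf w_j$ be the corresponding word, which has length $O(j!)$. On $[1,2]$, the derivative of $\arctan\sqrt t$ lies in $[\frac19,\frac14]$. Thus \eqref{eq:tail} gives $|\theta^*-\theta_j|\le\frac32\,16^{-(j+1)!}\le e^{-(j+1)!}$.

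\emph{Step 2: a random choice of angle.} Now let the $k_j$ be independent and uniform in their ranges, and denote expectation with respect to them by $\mathbf E$. Suppose that two sequences first differ at an index $i\le j$, with $k_i<k_i'$. By \eqref{eq:tail}, their values of $t^*$ differ by at least $(2-\frac6{16})16^{-k_i}$. So their values of $\theta^*$ differ by more than $16^{-2\,j!}$.

Put $d_j:=\frac14\,16^{-2\,j!}$. For any $z\in\mathbb C$, two angles in $[0,\pi/2]$ satisfying $|e^{\mathrm i\theta}-z|<d_j$ differ by at most $\pi d_j$. Hence the event $|e^{\mathrm i\theta^*}-z|<d_j$ determines $k_1,\dots,k_j$ and has probability at most $(1!\,2!\cdots j!)^{-1}$. It follows that
\[
\mathbf E\log^+\frac1{|e^{\mathrm i\theta^*}-z|}\le\log\frac1{d_1}+\sum_{j\ge1}\frac{\log(1/d_{j+1})}{1!\,2!\cdots j!}=:C_0<\infty.
\]
The constant $C_0$ depends on neither $z$ nor $m$. If $|z|\le2$, then $|\mathrm i-z|\le3$. If $|z|>2$, then $|e^{\mathrm i\theta^*}-z|\ge|\mathrm i-z|/3$. So for all $z\ne\mathrm i$,
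\[
\mathbf E\log\frac{|e^{\mathrm i\theta^*}-z|}{|\mathrm i-z|}\ge-C_1,\qquad C_1:=C_0+\log3.
\]
If $f$ is a trigonometric polynomial of degree at most $d$ with $f(\pi/2)=1$, then $|f(\theta)|$ is a product of at most $2d$ factors $|e^{\mathrm i\theta}-z|/|\mathrm i-z|$. Thus
\begin{equation}\label{eq:trig}
\mathbf E\log|f(\theta^*)|\ge-2dC_1.
\end{equation}

\emph{Step 3: the exponent.} Cut a word $\mathbf w\in[4]^{8n}$ into $n$ blocks of length eight, and suppose that exactly $r$ of them equal $(1,2,1,3,3,1,2,1)$. By \eqref{eq:PWP}, such a block has product $(1+4m^2\cos^2\theta)\,qq^\top$. Let $U_0,\dots,U_r$ be the products of the possibly empty words before, between and after these blocks. Then
\[
q^\top A_{\mathbf w}q=(1+4m^2\cos^2\theta)^rf(\theta),\qquad f:=\prod_{l=0}^rq^\top U_lq.
\]
The trigonometric polynomial $f$ has degree at most $16(n-r)+2(r+1)\le18n$. At $\theta=\pi/2$, the vector $q=e_3$ is fixed by all four matrices, so $f(\pi/2)=1$. Since $\cos^2\theta^*\ge\frac13$, estimate \eqref{eq:trig} yields
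\[
\mathbf E\log\|A_{\mathbf w}(\theta^*)\|\ge2r\log m-36nC_1.
\]
For a uniformly random word, $r$ has mean $4^{-8}n$. Average over $\mathbf w$, divide by $8n$, and let $n\to\infty$. The normalized logarithms are bounded above by $\log\|A_3\|$, so the reverse Fatou lemma gives
\[
\mathbf E\,\lambda_0(\theta^*)\ge4^{-9}\log m-5C_1.
\]
For large $m$, some choice of $(k_j)$ therefore has $\lambda_0(\theta^*)>\Lambda$.
\end{proof}

\subsection{Construction of the Model}\label{sec:model}

Fix the data of Lemma~\ref{lem:linear} and put $L:=\|g_3\|^2=2m^2+2\ge10$. We write points of $\R^5$ as $x=(u,s,v)\in\R^3\times\R\times\R$. The residuals are
\begin{equation}\label{eq:model}
\begin{aligned}
F_1(x)&:=\langle a(s),u\rangle,& F_2(x)&:=\langle g_2,u\rangle,\\
F_3(x)&:=\sqrt{\kappa(\|u\|)}\,\langle g_3,u\rangle,\qquad& F_4(x)&:=s\Big(1+\frac2{1+\sqrt{1+s^2}}\Big)^{1/2}.
\end{aligned}
\end{equation}
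The function $\kappa$ will keep $u$ bounded, and the curve $a$ will pass very close to the vectors $g_1(\theta_j)$. We now define them.

\paragraph{The function $\kappa$.} At $\theta=\theta^*$ we have $2\cos^2\theta^*\in[\frac23,1]$. For every number $k\in[\frac1{2L},1]$, identity \eqref{eq:P} therefore gives
\begin{equation}\label{eq:contract}
\big\|A_1A_2A_1\,(I-kg_3g_3^\top)\,A_1A_2A_1\big\|=1-2k\cos^2\theta^*\le1-\frac1{3L}.
\end{equation}
Choose $\eps_0\in(0,\frac13]$ such that, for all these $k$, the product has norm at most $\gamma:=1-\frac1{4L}$ after each of its seven factors is perturbed by a matrix of norm at most $\eps_0$. Define
\[
\kappa(r):=1\quad(0\le r\le1),\qquad
\kappa(r):=1-\Big(1-\frac1{2L}\Big)\exp\Big(-\frac L{\eps_0\log r}\Big)\quad(r>1).
\]
This function is smooth, is analytic on $(1,\infty)$, and decreases to $\frac1{2L}$. Since the derivative of $e^{-1/t}$ is less than one on $(0,\infty)$, we have $r|\kappa'(r)|\le\eps_0/L$. Fix $R_0$ with $\kappa(R_0)\le1/L$ and put $R:=LR_0$.

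\paragraph{The curve $a$.} Let $T_j:=\lceil\exp(\sqrt j\,j!)\rceil$. By Lemma~\ref{lem:linear},
\begin{equation}\label{eq:scales}
\ell_j=o(\log T_j)\qquad\text{and}\qquad\sum_j|\theta_j-\theta^*|\,T_j^{\,p}<\infty\quad\text{for all }p.
\end{equation}
Take smooth functions $b_1,b_2:\R\to[0,1]$ as follows. The function $b_1$ equals one on $[\frac12,1]$ and is supported in $[\frac14,2]$. The function $b_2$ vanishes on $(-\infty,1]$, is positive on $(1,\infty)$, and equals one on $[2,\infty)$. For a large integer $j_0$, set
\[
\vartheta(s):=\theta^*+\sum_{j\ge j_0}(\theta_j-\theta^*)\,b_1(T_js^2),\qquad
\rho(s):=1-\sum_{j\ge j_0}e^{-T_j^2}\,b_2(T_js^2),
\]
and $a(s):=\rho(s)\,g_1(\vartheta(s))$.

The $p$-th derivative of $s\mapsto b_i(T_js^2)$ is $O(T_j^{p/2})$, uniformly in $s$. By \eqref{eq:scales}, both series converge in every $C^p$ norm, and their sums tend to zero in these norms as $j_0\to\infty$. Each term vanishes near $s=0$. Hence $a$ is smooth and $a-g_1(\theta^*)$ vanishes to infinite order at $0$. In particular, Taylor's theorem gives $\|a'(s)\|\le s^4\sup\|a^{(5)}\|$.

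We fix $j_0$ so large that $T_{j+1}>8T_j$ for $j\ge j_0$, that $0<\rho(s)<1$ for all $s\ne0$, and that for all $s$,
\begin{equation}\label{eq:a}
\big\|I-a(s)a(s)^\top-A_1(\theta^*)\big\|\le\eps_0,\qquad R^2\|a'(s)\|\le\frac{s^4}{100}.
\end{equation}
Note that $a'(s)=0$ for $|s|\ge1$. If $T_j\le s^{-2}\le2T_j$ with $j\ge j_0$, then $\vartheta(s)=\theta_j$, and only the terms with index larger than $j$ contribute to $1-\rho(s)$. Thus
\begin{equation}\label{eq:plateau}
\big\|I-a(s)a(s)^\top-A_1(\theta_j)\big\|=1-\rho(s)^2\le4e^{-T_{j+1}^2}\qquad\text{whenever }T_j\le s^{-2}\le2T_j.
\end{equation}

\paragraph{The four steps.} We have $\cL_4=s^2/2+\sqrt{1+s^2}-1$. Listing only the coordinates that change, the SGD steps are
\begin{equation}\label{eq:steps}
\begin{aligned}
\cG_1&:\quad u\mapsto\big(I-a(s)a(s)^\top\big)u,\qquad s\mapsto s-\langle a(s),u\rangle\langle a'(s),u\rangle,\\
\cG_2&:\quad u\mapsto A_2u,\\
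\cG_3&:\quad u\mapsto\big(I-\kappa(\|u\|)g_3g_3^\top+\sigma(u)I\big)u,\\
\cG_4&:\quad s\mapsto-s/\sqrt{1+s^2}.
\end{aligned}
\end{equation}
Here $\sigma(u)=0$ for $\|u\|\le1$, and otherwise
\begin{equation}\label{eq:sigma}
0\le\sigma(u):=-\frac{\kappa'(\|u\|)\langle g_3,u\rangle^2}{2\|u\|}\le\frac{\eps_0\langle g_3,u\rangle^2}{2L\|u\|^2}\le\frac{\eps_0}2.
\end{equation}

\begin{lemma}\label{lem:hyp}
The model \eqref{eq:model} satisfies \textup{(H1)} and \textup{(H3)}. Its set of global minima is $\cM=\{u=0,\ s=0\}$, and $\lambda(x^*)=\lambda_0(\theta^*)>\Lambda$ for all $x^*\in\cM$.
\end{lemma}

\begin{proof}
The equation $F_4=0$ forces $s=0$. The other three equations then force $u=0$, because $g_1(\theta^*),g_2,g_3$ are linearly independent. On $\cM$ the gradients are $(g_1(\theta^*),0,0)$, $(g_2,0,0)$, $(g_3,0,0)$ and $(0,\sqrt2,0)$, which proves (H1). On the normal space, the Jacobians are $A_i\oplus1$ for $i\le3$ and $A_4\oplus(-1)$. Hence $\lambda(x^*)=\max\{\lambda_0(\theta^*),0\}=\lambda_0(\theta^*)$.

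For (H3), fix $s\ne0$ and consider the Jacobian determinant of one of the five maps as a function of $u$. It is smooth on $\R^3$, polynomial on the closed unit ball, and analytic on the connected complement of that ball. Suppose that it is non-zero at $u=0$. Then it is non-zero almost everywhere in the ball. It cannot vanish identically outside the ball, since a non-zero polynomial does not vanish to infinite order anywhere. So it is non-zero for almost every $u$.

By Fubini's theorem it therefore suffices to check the points with $u=0$ and $s\ne0$. There the determinants of $\cG_1',\dots,\cG_4'$ are
\[
1-\rho(s)^2,\qquad-\tfrac12,\qquad1-L,\qquad-(1+s^2)^{-3/2},
\]
all of which are non-zero. The determinant of $\cG'$ is $(1-\frac14\cL_4'')\det(I-\frac14H)$, where $\cL_4''\le2$ and $H:=aa^\top+g_2g_2^\top+g_3g_3^\top$. The largest eigenvalue of $H$ is at least $L\ge10$. By interlacing, the other two are at most $\|aa^\top+g_2g_2^\top\|\le\frac52$. So this determinant is non-zero as well.
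\end{proof}

\subsection{Convergence to Unstable Minima}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
In view of Lemma~\ref{lem:hyp}, only (ii) remains. Write $X_n=(u_n,s_n,v_0)$. By (H2) and (H3), almost surely $s_n\ne0$ for all $n$.

\emph{Step 1: $u_n$ is bounded.} By \eqref{eq:steps} and \eqref{eq:sigma}, each step multiplies $\|u\|$ by at most $L$, and only $\cG_3$ can increase $\|u\|$. Suppose that $\|u\|\ge R_0$, so that $\frac1{2L}\le\kappa\le\frac1L$, and put $p:=\langle g_3,u\rangle$. The image of $u$ under $\cG_3$ has squared norm
\[
(1+\sigma)^2\|u\|^2-2(1+\sigma)\kappa p^2+\kappa^2Lp^2\le\|u\|^2+3\sigma\|u\|^2-\kappa p^2\le\|u\|^2,
\]
by \eqref{eq:sigma} and $\eps_0\le\frac13$. Hence the set $\{\|u\|\le R\}$ is forward invariant, and $\|u\|$ does not increase outside it.

Let $\mathbf c:=(1,2,1,3,1,2,1)$. By \eqref{eq:contract}, \eqref{eq:a}, \eqref{eq:sigma} and the choice of $\eps_0$, the map $\cG_{\mathbf c}$ multiplies $\|u\|$ by at most $\gamma<1$ at every point of $\R^5$. The word $\mathbf c$ almost surely occurs infinitely often in $(\xi_n)$. Thus, almost surely, $\|u_n\|\le R$ for all large $n$.

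\emph{Step 2: the clock.} Put $\tau_n:=s_n^{-2}$. The step $\cG_4$ increases $\tau$ by exactly one, while $\cG_2$ and $\cG_3$ leave it unchanged. The step $\cG_1$ leaves it unchanged if $|s|\ge1$. If $|s|<1$ and $\|u\|\le R$, then by \eqref{eq:a} it replaces $s$ by $(1-\zeta)s$ with $|\zeta|\le|s|^3/100$, and so changes $\tau$ by at most $3|\zeta|s^{-2}\le|s|/10$.

The law of large numbers first gives $\liminf\tau_n/n\ge\frac14-\frac1{40}$. Hence $s_n\to0$, and the changes caused by $\cG_1$ tend to zero. We conclude that
\begin{equation}\label{eq:clock}
\tau_n/n\to\tfrac14\qquad\text{almost surely.}
\end{equation}
In particular, for all large $j$ we have $T_j\le\tau_n\le2T_j$ whenever $5T_j\le n\le7T_j$.

\emph{Step 3: collapse of $u_n$.} Let $n_j$ be the least integer with $\gamma^{n_j}R\le L^{-\ell_j}$. Let $\mathbf z_j$ be the word consisting of $n_j$ copies of $\mathbf c$, followed by $\mathbf w_j$. By \eqref{eq:scales}, its length is $o(\log T_j)$. The time interval $(5T_j,7T_j]$ contains $T_j^{1-o(1)}$ disjoint blocks of this length. Each block equals $\mathbf z_j$ with probability $T_j^{-o(1)}$, independently of the others. For large $j$, the probability that none does is at most $\exp(-\sqrt{T_j})$. By the Borel--Cantelli lemma, almost surely $\mathbf z_j$ occurs in $(5T_j,7T_j]$ for every large $j$.

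Consider such an occurrence. After the copies of $\mathbf c$ we have $\|u\|\le L^{-\ell_j}$. Therefore $\|u\|\le1$ throughout $\mathbf w_j$, and the letters $2$ and $3$ act on $u$ exactly by $A_2$ and $A_3$. By Step~2 and \eqref{eq:plateau}, each letter $1$ acts by a matrix within $4e^{-T_{j+1}^2}$ of $A_1(\theta_j)$. All these matrices have norm at most $L$. Since $A_{\mathbf w_j}(\theta_j)=0$, a telescoping sum shows that
\[
\|u\|\le4\ell_je^{-T_{j+1}^2}
\]
at the end of $\mathbf z_j$. For large $j$ and $7T_j\le n\le7T_{j+1}$, it follows that
\[
\|u_n\|\le4\ell_jL^{7T_{j+1}}e^{-T_{j+1}^2}\le e^{-T_{j+1}^2/2}\le e^{-n^2/98}.
\]
These intervals cover all large $n$.

Together with \eqref{eq:clock}, this proves that $X_n\to(0,0,v_0)\in\cM$ almost surely, with
\[
\|X_n-\Xl\|\sim|s_n|\sim2/\sqrt n\qquad\text{and}\qquad\cL(X_n)\sim s_n^2/4\sim1/n.
\]
By (H2), the law of $v_0$ has full support, so $\supp(\Xl)=\cM$.
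\end{proof}

\begin{remark}
Replacing $a$ by the constant $g_1(\theta^*)$ and $\kappa$ by $1$ changes no derivative of any residual at any point of $\cM$. In the resulting model, which no longer satisfies (H3), we have $u_n=A_{\xi_n}\cdots A_{\xi_1}u_0$. By the multiplicative ergodic theorem and (H2), SGD then diverges at the exponential rate $\lambda_0(\theta^*)$ almost surely. The full Taylor expansions along $\cM$ thus do not distinguish almost sure convergence from almost sure divergence.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:supp}]
With the data of Lemma~\ref{lem:linear}, take
\[
F_1:=e^s\big\langle g_1(\theta^*+\tfrac12\sin v),u\big\rangle,\qquad F_2:=\langle g_2,u\rangle,\qquad F_3:=\langle g_3,u\rangle.
\]
The angle stays in $(0,\pi/2)$, so $\cM=\{u=0\}$ and (H1) holds. Every minimum is connected, since $\langle g_1,g_2\rangle\ne0$ and $\langle g_2,g_3\rangle\ne0$. The Jacobian determinants in (H3) are analytic. They are non-zero at $(u,s,v)=(0,-1,0)$; for $\cG$ this follows from the interlacing argument of Lemma~\ref{lem:hyp}, because $\frac52<3<10$. Hence (H3) holds.

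Deleting the factors $A_4=I$ from the random product shows that $\lambda(0)=\frac43\lambda_0(\theta^*)>0$. Choose $v_j\to0$ with $\theta^*+\frac12\sin v_j=\theta_j$. Then $\lambda(0,0,v_j)=-\infty$. By upper semicontinuity, $\lambda(0,s,v_j)<0$ for all sufficiently small $s\ne0$. These minima are regular, so they lie in $\supp(\Xl)$ by Theorem~\ref{thm:CE}. The support is closed and therefore contains the origin.
\end{proof}

\subsection{Two Estimates for Random Matrix Products}\label{sec:prelim}

From now on, the model and $\eta$ are arbitrary and (H1)--(H3) hold. For a finite family of matrices $(B_i)_{i\in[N]}$, write $B_{n,k}:=B_{\xi_n}\cdots B_{\xi_{k+1}}$.

\begin{lemma}\label{lem:upper}
Let $\mu\in\R$ be larger than the top Lyapunov exponent of $(B_i)$. There are $C,c>0$ such that $\Prob(\|B_{n,0}\|>e^{\mu n+z})\le Ce^{-cz}$ for all $n\ge0$ and $z\ge0$.
\end{lemma}

\begin{proof}
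Choose $k$ with $\E\log\|B_{k,0}\|<\mu k$. As $B_{k,0}$ takes finitely many values, $\E\|B_{k,0}\|^c\le e^{c\mu k}$ for small $c>0$. Submultiplicativity and independence give $\E\|B_{n,0}\|^c\le Ce^{c\mu n}$ for all $n$. Now apply Markov's inequality.
\end{proof}

For a given $x^*\in\cM$, we use the matrices $B_i:=I-\eta G_{x^*}e_ie_i^\top\in\R^{N\times N}$. The derivative $F'(x^*)$ conjugates $\cG_i'(x^*)|_{\mathcal N(x^*)}$ to $B_i$, so their top exponent is $\lambda(x^*)$. On bounded sets, Taylor's theorem gives
\[
F(\cG_i(x))=(I-\eta G_xe_ie_i^\top)F(x)+O(\|F(x)\|^2),
\]
and both $F(x)$ and $G_x-G_{x^*}$ are $O(\|x-x^*\|)$. By induction on $k$, there are constants $C_k$ such that
\begin{equation}\label{eq:approx}
\|F(\cG_{\mathbf a}(x))-B_{\mathbf a}F(x)\|\le C_k\|x-x^*\|\,\|F(x)\|,\qquad\|\cG_{\mathbf a}(x)-x\|\le C_k\|F(x)\|
\end{equation}
for all words $\mathbf a$ of length at most $k$ and all $x$ with $\|x-x^*\|\le1$.

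The next lemma is the usual consequence of irreducibility (cf.\ \citealp{Feng}).

\begin{lemma}\label{lem:irr}
If $x^*$ is connected, there is $c_0>0$ with the following property. For every $M\in\R^{N\times N}$ and $w\in\R^N$, some word $\mathbf a$ of length at most $N$ satisfies $\|MB_{\mathbf a}w\|\ge c_0\|M\|\|w\|$.
\end{lemma}

\begin{proof}
If a subspace is invariant under all $B_i$ and contains a vector with non-zero $i$-th coordinate, then it contains $G_{x^*}e_i$. By connectedness it contains every column of $G_{x^*}$, and by (H1) it equals $\R^N$. For $w\ne0$, the span of the vectors $B_{\mathbf a}w$ with $\mathbf a$ of length at most $k$ increases strictly with $k$ until it is invariant. For $k=N$ it is therefore $\R^N$. Thus $\max_{\mathbf a}\|MB_{\mathbf a}w\|>0$ whenever $M\ne0$ and $w\ne0$. Compactness of the unit spheres gives the claim.
\end{proof}

\subsection{Avoidance of Unstable Minima -- the Connected Case}\label{sec:connected}

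In this section we prove Theorem~\ref{thm:B}~(i). By the proof of Proposition~\ref{prop:supp}, stable minima can accumulate at a connected unstable minimum $x^*$, so we cannot expect repulsion from a whole neighborhood of $x^*$. We first prove repulsion from the points whose residual is not too small compared with their distance from $x^*$. We then show that a trajectory converging to such a minimum visits these points infinitely often. Write $w_n:=F(X_n)$.

\begin{lemma}\label{lem:escape}
Let $x^*$ be connected with $\lambda(x^*)>0$. There is $r>0$ such that
\[
\Prob_x\Big(\sup_n\|w_n\|>r\Big)\ge r\qquad\text{whenever }0<\|F(x)\|\le r\text{ and }\|x-x^*\|\le\|F(x)\|^{1/3}.
\]
\end{lemma}

\begin{proof}
Put $\lambda:=\lambda(x^*)$, $\eps:=\lambda/20$ and $a_n:=\|B_{n,0}\|$. Given a constant $C_*\ge1$, call a time $T$ \emph{good} if
\begin{align}
a_n&\le e^{-(\lambda-\eps)(T-n)}a_T&&\text{for }0\le n\le T,\label{eq:G1}\\
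\|B_{n,k}\|&\le C_*e^{\lambda(n-k)+\eps(T-k)}&&\text{for }0\le k\le n\le T.\label{eq:G2}
\end{align}
Below, $H$ is a large parameter, and no constant depends on $H$ or $x$.

\emph{Step 1. There are $C_*$ and $p>0$ such that, for all large $H$, some deterministic $h\in[0.6H,0.8H]$ satisfies}
\[
\Prob\big(\text{there is a good }T\le0.75H/\lambda\text{ with }h\le\log a_T<h+1\big)\ge p.
\]
Let $\mathcal I$ be the set of integers in $[0.65H/\lambda,0.75H/\lambda]$. Almost surely $\log a_n=(\lambda+o(1))n$. So the running maximum of $\log a_n-(\lambda-\eps)n$ is $(\eps+o(1))n$. Its increments are bounded by a constant, and it increases only at times satisfying \eqref{eq:G1}. Hence there is $c>0$ such that, with probability tending to one as $H\to\infty$, at least $c|\mathcal I|$ times $T\in\mathcal I$ satisfy both \eqref{eq:G1} and $\log a_T\in[0.61H,0.79H]$.

Apply Lemma~\ref{lem:upper} with $\mu=\lambda+\eps/2$, and group the pairs $(k,n)$ by $d=T-k$. For each fixed $T$, condition \eqref{eq:G2} fails with probability at most
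\[
\sum_{d\ge0}(d+1)\,C\,(C_*e^{\eps d/2})^{-c'}
\]
for some $C,c'>0$. This is at most $c/4$ if $C_*$ is large. So, for large $H$, the expected number of good $T\in\mathcal I$ with $\log a_T\in[0.61H,0.79H]$ is at least $c|\mathcal I|/2$. By \eqref{eq:G1}, the values of $\log a_T$ at distinct good times differ by at least $\lambda-\eps$. Each unit interval thus contains a bounded number of them. The claim follows by averaging over the integers $h\in[0.6H,0.8H]$.

\emph{Step 2. There are $p_1,c_1,r_1>0$ such that, for large $H$ and $h$ as in Step~1,}
\begin{equation}\label{eq:amplify}
\Prob_x\Big(\max_{n\le H/\lambda}\|w_n\|\ge c_1e^h\|F(x)\|\Big)\ge p_1
\end{equation}
\emph{whenever $0<\|F(x)\|\le r_1e^{-h}$ and $\|x-x^*\|\le\|F(x)\|^{1/4}$.}

Let $r_1$ be small. By Lemma~\ref{lem:irr} and \eqref{eq:approx}, for every matrix $M$ some word $\mathbf a$ of length at most $N$ satisfies $\|MF(\cG_{\mathbf a}(x))\|\ge\frac{c_0}2\|M\|\|F(x)\|$. There are at most $(N+1)^N$ such words. So we can fix one word $\mathbf a$, depending on $x$ and $H$, such that with probability at least $p(N+1)^{-N}$ some time $T$ as in Step~1 satisfies
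\begin{equation}\label{eq:main-term}
\|B_{T,0}F(\cG_{\mathbf a}(x))\|\ge\tfrac{c_0}2\,a_T\|F(x)\|.
\end{equation}
The chain started at $x$ begins with $\mathbf a$ with probability at least $N^{-N}$, and $T+N\le H/\lambda$. By the Markov property, it suffices to consider the chain started at $X_0=\cG_{\mathbf a}(x)$ and to show that $\|w_T\|\ge\frac{c_0}4a_T\|F(x)\|$ for such $T$.

By \eqref{eq:approx}, there is $C'\ge1$ with $\|w_0\|\le C'\|F(x)\|$ and $\|X_0-x^*\|\le C'\|F(x)\|^{1/4}$. Put
\[
\varrho:=C'a_T\|F(x)\|\le eC'r_1,\qquad b_n:=\varrho\,e^{-(\lambda-\eps)(T-n)}.
\]
By \eqref{eq:G1}, we have $\|B_{n,0}w_0\|\le b_n$ and $\|F(x)\|\le b_0$. Let $n\le T$ and suppose inductively that $\|w_k\|\le2b_k$ for all $k<n$. Since $b_k$ grows geometrically, successive applications of \eqref{eq:approx} give
\[
\|X_k-x^*\|\le Cb_k^{1/4}\le1\qquad\text{and}\qquad\|w_{k+1}-B_{\xi_{k+1}}w_k\|\le Cb_k^{5/4}\qquad(k<n).
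\]
Using \eqref{eq:G2} and $e^{\lambda(n-k)}b_k\le e^{\eps(T-k)}b_n$, we obtain
\begin{align*}
\|w_n-B_{n,0}w_0\|&\le\sum_{k<n}\|B_{n,k+1}\|\,\|w_{k+1}-B_{\xi_{k+1}}w_k\|\\
&\le C\varrho^{1/4}b_n\sum_{k<n}e^{(2\eps-(\lambda-\eps)/4)(T-k)}\le C''\varrho^{1/4}b_n,
\end{align*}
because $2\eps<(\lambda-\eps)/4$. If $r_1$ is small enough, then $C''\varrho^{1/4}\le\min\{1,c_0/(4C')\}$. This closes the induction. The case $n=T$, together with \eqref{eq:main-term}, gives the required lower bound.

\emph{Step 3. Conclusion.} Let $x$ be as in the lemma, with $r$ small, and define $H$ by $\|F(x)\|=e^{-H}$. Choose a constant $C_+\ge1$ such that a step taken within distance one of $x^*$ multiplies $\|w\|$ by at most $C_+$. Put $r_2:=r_1/C_+$, and let $\tau$ be the first time at which $\|w_n\|\ge r_2e^{-h}$. For large $H$,
\[
e^{-H}<r_2e^{-h}\le c_1e^{h-H}.
\]
So $\tau\ge1$, and \eqref{eq:amplify} gives $\Prob_x(\tau\le H/\lambda)\ge p_1$. On this event, \eqref{eq:approx} shows inductively that
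\[
\|X_k-x^*\|\le e^{-H/3}+CHe^{-h}\le(r_2e^{-h})^{1/4}\qquad(k\le\tau),
\]
and hence $r_2e^{-h}\le\|w_\tau\|\le r_1e^{-h}$. Thus \eqref{eq:amplify} applies again at the point $X_\tau$, with the same $H$ and $h$. By the strong Markov property, $\sup_n\|w_n\|\ge c_1r_2$ with probability at least $p_1^2$. This proves the lemma for small $r$.
\end{proof}

\begin{lemma}\label{lem:length}
Almost surely on the event that $\Xl$ is connected and $\lambda(\Xl)>0$, the inequality $\|X_n-\Xl\|\le\|w_n\|^{1/3}$ holds for infinitely many $n$.
\end{lemma}

\begin{proof}
Fix a connected $x^*$ with $\lambda:=\lambda(x^*)>0$. By Jensen's inequality, $\E\|B_{k,0}\|\ge e^{\lambda k}$. Lemma~\ref{lem:irr} therefore gives
\[
\sum_{l=0}^N\E\|B_{k+l,0}w\|\ge N^{-N}c_0e^{\lambda k}\|w\|\qquad(w\in\R^N).
\]
Fix $k\ge1$ such that the right-hand side is at least $3(N+1)\|w\|$. By \eqref{eq:approx}, there is an open ball $U$ around $x^*$, of radius at most one, such that
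\begin{equation}\label{eq:subm}
\frac1{N+1}\sum_{l=0}^N\E_x\|w_{k+l}\|\ge2\|F(x)\|\qquad(x\in U).
\end{equation}
Countably many such balls cover the connected minima with positive exponent. So it suffices to prove the assertion on the event $\{\Xl\in U\}$.

For $n_0\ge0$ and $z>0$, let $\tau_z$ be the first time $n\ge n_0$ with $X_n\notin U$ or $\|w_n\|>z$. For finite $t$, put $S:=\sum_{n_0\le n<\tau_z\wedge t}\|w_n\|$. By \eqref{eq:subm} and the Markov property,
\[
2\,\E S\le\frac1{N+1}\sum_{l=0}^N\E\sum_{n_0\le n<\tau_z\wedge t}\|w_{n+k+l}\|\le\E S+Cz.
\]
For the last inequality, note that each inner sum has at most $k+N$ terms that do not occur in $S$, and each of them is $O(z)$ by \eqref{eq:approx}. Letting $t\to\infty$ gives $\E\sum_{n_0\le n<\tau_z}\|w_n\|\le Cz$. By Markov's inequality, outside an event of probability $O(2^{-i_0/2})$, uniformly in $n_0$, we have
\begin{equation}\label{eq:sum}
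\sum_{n_0\le n<\tau_z}\|w_n\|\le z^{1/2}\qquad\text{for all }z=2^{-i},\ i\ge i_0.
\end{equation}

Suppose that \eqref{eq:sum} holds, that $\Xl\in U$, and that $X_n\in U$ and $0<\|w_n\|\le2^{-i_0}$ for all $n\ge n_0$. Let $n^*\ge n_0$ maximize $\|w_n\|$ over $n\ge n_0$, and choose $z=2^{-i}$ with $z/2<\|w_{n^*}\|\le z$. Then $\tau_z=\infty$. For large $i_0$, we obtain from \eqref{eq:approx} and \eqref{eq:sum} that
\[
\|X_{n^*}-\Xl\|\le Cz^{1/2}\le\|w_{n^*}\|^{1/3}.
\]
The chain almost surely never visits the null set $\cM$. So, almost surely on $\{\Xl\in U\}$, the conditions on $X_n$ and $w_n$ hold once $n_0$ is large. Letting $n_0\to\infty$, we see that the event that $\Xl\in U$ and the asserted inequality holds only finitely often has probability $O(2^{-i_0/2})$. Now let $i_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B} (i)]
For $r>0$, let $Y_r$ be the Borel set of points $x$ with $\Prob_x(\sup_n\|w_n\|>r)\ge r$. These sets increase as $r$ decreases. By L\'evy's zero--one law, almost surely and for all rational $r>0$, if $X_n\in Y_r$ infinitely often then $\|w_n\|>r$ infinitely often.

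Consider the event that $\Xl$ is connected and $\lambda(\Xl)>0$. Almost surely on this event, $0<\|w_n\|\to0$. By Lemma~\ref{lem:length}, and Lemma~\ref{lem:escape} with $x^*=\Xl$, there is then a rational $r>0$ such that $X_n\in Y_r$ infinitely often. This is almost surely incompatible with $w_n\to0$, so the event is null.
\end{proof}

\subsection{Avoidance of Unstable Minima -- the Exponential Case}\label{sec:exp}

In this section we prove Theorem~\ref{thm:B}~(ii). The multiplicative ergodic theorem cannot be applied directly at $\Xl$, because its exceptional set of sequences $(\xi_n)$ depends on the point. We use a condition on finite time windows instead, which is stable under exponentially small perturbations. Let $\sigma_1(M)\ge\dots\ge\sigma_D(M)$ denote the singular values of $M\in\R^{D\times D}$.

\begin{definition}
Fix an integer $1\le d<D$ and real numbers $\mu\ge\gamma>0$. A sequence $(M_n)_{t<n\le4t}$ in $\R^{D\times D}$ is \emph{$\eps$-typical} if the products $M_{n,k}:=M_n\cdots M_{k+1}$ satisfy
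\begin{gather}
\|M_{n,k}\|\le e^{\mu(n-k)+\eps t}\qquad\text{for }t\le k\le n\le4t,\label{eq:T1}\\
\sigma_d(M_{4t,t})\ge e^{(3\mu-\eps)t},\qquad\sigma_{d+1}(M_{2t,t})\le e^{(\mu-\gamma+\eps)t}.\label{eq:T2}
\end{gather}
\end{definition}

\begin{lemma}\label{lem:typical}
Let $0<\eps\le\gamma/20$, let $t$ be large in terms of $\eps$ and $\gamma$, and let $(M_n)_{t<n\le4t}$ be $\eps$-typical.
\begin{enumerate}
\item[(i)] If $\|M_n'-M_n\|\le e^{-(\gamma+4\eps)t}$ for all $n$, then $(M_n')$ is $2\eps$-typical.
\item[(ii)] We have $\|M_{2t,t}\|>e^{(\mu-\gamma/2)t}$. Moreover, for every $z\in\R^D$,
\[
\|M_{2t,t}z\|\ge e^{(\mu-\gamma/2)t}\|z\|\quad\Longrightarrow\quad\|M_{4t,t}z\|\ge e^{(\mu-\gamma/2)2t}\|M_{2t,t}z\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\delta:=e^{-(\gamma+4\eps)t}$ and expand the product in the perturbations. By \eqref{eq:T1}, a term with $l$ perturbations has norm at most $\delta^le^{(l+1)\eps t+\mu(n-k)}$. Hence
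\[
\|M'_{n,k}-M_{n,k}\|\le e^{\mu(n-k)+\eps t}\big((1+\delta e^{\eps t})^{3t}-1\big)\le e^{\mu(n-k)-(\gamma+\eps)t}.
\]
Singular values are $1$-Lipschitz in the operator norm, so the claim follows.

(ii) Put $Q:=M_{2t,t}$ and $Q':=M_{4t,2t}$. Then $\|Q\|\ge\|Q'Q\|/\|Q'\|\ge e^{(\mu-2\eps)t}$, which gives the first assertion. By the singular value decomposition, $Q=Q_1+Q_2$ with $\operatorname{rank}Q_1\le d$, $\|Q_1\|=\|Q\|$ and $\|Q_2\|=\sigma_{d+1}(Q)$. Since $\|Q'Q_2\|\le e^{(3\mu-\gamma+2\eps)t}$, we have $\sigma_d(Q'Q_1)\ge\frac12e^{(3\mu-\eps)t}$. So $Q_1$ and $Q'Q_1$ both have rank $d$ and have the same kernel. Therefore
\[
\|Q'Q_1z\|\ge\frac{\sigma_d(Q'Q_1)}{\|Q_1\|}\|Q_1z\|\ge\tfrac12e^{(2\mu-2\eps)t}\|Q_1z\|.
\]
The hypothesis on $z$ gives $\|Q_2z\|\le e^{(\eps-\gamma/2)t}\|Qz\|$, and in particular $\|Q_1z\|\ge\frac12\|Qz\|$. Thus
\[
\|Q'Qz\|\ge\big(\tfrac14e^{-2\eps t}-e^{(2\eps-\gamma/2)t}\big)e^{2\mu t}\|Qz\|\ge e^{(2\mu-\gamma)t}\|Qz\|.\qedhere
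\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B} (ii)]
For $x^*\in\cM$, let $\lambda_1(x^*)\ge\dots\ge\lambda_D(x^*)$ be the Lyapunov exponents of the full Jacobians $\cG_i'(x^*)$. Thus $\lambda_1+\dots+\lambda_k$ is the top exponent of their $k$-th exterior powers. The tangent space of $\cM$ contributes the exponent zero. If $\lambda(x^*)>0$, there is therefore $d<D$ with $\lambda(x^*)=\lambda_1=\lambda_d>\lambda_{d+1}\ge0$.

Suppose that the assertion fails. By a countable decomposition over rational parameters, there are deterministic constants $C,c>0$, $d<D$ and $\mu\ge\gamma>0$ with $\gamma\le c/2$ such that, with $\eps:=\gamma/80$, the following event $E$ has positive probability:
\begin{equation}\label{eq:E1}
\|\Xl\|\le C,\qquad\|X_n-\Xl\|\le Ce^{-cn}\quad\text{for all }n,
\end{equation}
and the exponents at $\Xl$ satisfy
\begin{equation}\label{eq:E2}
\lambda_1=\lambda_d,\qquad|\lambda_1-\mu|\le\eps/10,\qquad0\le\lambda_{d+1}\le\mu-\gamma.
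\end{equation}
From now on, $t$ ranges over the powers of two. For $x\in\R^D$, let $p_t(x,\eps)$ be the probability that the sequence $(\cG'_{\xi_n}(x))_{t<n\le4t}$ is not $\eps$-typical.

\emph{Step 1. If $x^*\in\cM$ satisfies \eqref{eq:E2}, then $\sum_tp_t(x^*,\eps)<\infty$.}

Let $M_n:=\cG'_{\xi_n}(x^*)$. Apply Lemma~\ref{lem:upper} with rate $\mu+\eps/5$ and $z=2\eps t/5$. A union bound and the Borel--Cantelli lemma show that \eqref{eq:T1} holds almost surely for all large $t$. Next, for $k\le d+1$ and $l\in\{2,4\}$, almost surely
\[
\frac1{(l-1)t}\log\|\wedge^kM_{lt,t}\|\longrightarrow\lambda_1+\dots+\lambda_k.
\]
The upper bound follows from Lemma~\ref{lem:upper} for the exterior powers. The lower bound follows from Kingman's theorem and $\|\wedge^kM_{lt,t}\|\ge\|\wedge^kM_{lt,0}\|/\|\wedge^kM_{t,0}\|$, since the limits involved are finite. As $\sigma_k(M)=\|\wedge^kM\|/\|\wedge^{k-1}M\|$, condition \eqref{eq:T2} also holds almost surely for all large $t$.

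So, almost surely, only finitely many windows are not $\eps$-typical. The windows with $t=4^j$ are disjoint, and so are those with $t=2\cdot4^j$. The second Borel--Cantelli lemma, applied to each of these two independent families, proves the claim.

\emph{Step 2. Almost surely on $E$, the sequence $(\cG'_{\xi_n}(X_t))_{t<n\le4t}$ is $2\eps$-typical for all large $t$.}

The Jacobians are Lipschitz on the ball of radius $2C$, and $c>\gamma+8\eps$. By \eqref{eq:E1} and Lemma~\ref{lem:typical}~(i), on $E$ we have $p_t(X_t,2\eps)\le p_t(\Xl,\eps)$ for large $t$. By Step~1, $\sum_tp_t(X_t,2\eps)<\infty$ on $E$.

The event that $(\cG'_{\xi_n}(X_t))_{t<n\le4t}$ is not $2\eps$-typical is determined at time $4t$. Its conditional probability given $X_0,\xi_1,\dots,\xi_t$ is $p_t(X_t,2\eps)$. L\'evy's conditional Borel--Cantelli lemma, applied along $t=4^j$ and along $t=2\cdot4^j$, proves the claim.

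\emph{Step 3. Comparison of two trajectories.}

By Fubini's theorem and (H2), we can fix a sequence $(\xi_n)$ and a compact set $S$ of positive Lebesgue measure such that $E$ and the conclusion of Step~2 hold for every initial point in $S$. Write $X_n(x)$ for the trajectory of $x$. Almost every point of the compact set $X_n(S)$ is a Lebesgue density point of that set. By (H3), we can therefore fix $x\in S$ such that $X_n(x)$ is a density point of $X_n(S)$ for every $n$.

For $x'\in S$, put $\Delta_n:=X_n(x')-X_n(x)$. Then $\Delta_n=M_n\Delta_{n-1}$, where now
\[
M_n:=\int_0^1\cG'_{\xi_n}\big(X_{n-1}(x)+\alpha\Delta_{n-1}\big)\,d\alpha.
\]
By \eqref{eq:E1},
\begin{equation}\label{eq:Delta}
\|\Delta_n-\Delta_t\|\le4Ce^{-ct}\qquad(n\ge t).
\end{equation}
If $\|\Delta_t\|\le4Ce^{-ct}$, it follows that $\|M_n-\cG'_{\xi_n}(X_t(x))\|=O(e^{-ct})$ for all $n>t$, uniformly in $x'$. By Step~2 and Lemma~\ref{lem:typical}~(i), there is a power of two $t_1$, independent of $x'$, such that for $t\ge t_1$,
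\begin{equation}\label{eq:implies}
\|\Delta_t\|\le4Ce^{-ct}\quad\Longrightarrow\quad(M_n)_{t<n\le4t}\text{ is $4\eps$-typical}.
\end{equation}
Enlarge $t_1$ so that Lemma~\ref{lem:typical} applies with $4\eps=\gamma/20$, and so that $e^{(\mu-\gamma/2)t_1}\ge2$.

Call $t\ge t_1$ \emph{expanding} if $\|\Delta_{2t}\|\ge e^{(\mu-\gamma/2)t}\|\Delta_t\|>0$. For such $t$, estimate \eqref{eq:Delta} gives
\begin{equation}\label{eq:small}
\|\Delta_t\|\le\|\Delta_{2t}-\Delta_t\|\le4Ce^{-ct}.
\end{equation}
By \eqref{eq:implies} and Lemma~\ref{lem:typical}~(ii), the time $2t$ is then expanding as well. If $t_1$ were expanding, the positive sequence $(\|\Delta_t\|)_{t\ge t_1}$ would be increasing, and by \eqref{eq:small} it would tend to zero. Hence $t_1$ is not expanding for any $x'\in S$.

On the other hand, take $x'=x$ in \eqref{eq:implies}. Lemma~\ref{lem:typical}~(ii) shows that the derivative of $\Phi:=\cG_{\xi_{2t_1}}\circ\dots\circ\cG_{\xi_{t_1+1}}$ at $\bar x:=X_{t_1}(x)$ has norm strictly larger than $e^{(\mu-\gamma/2)t_1}$. So there is a non-empty open cone in which all sufficiently short vectors $z\ne0$ satisfy
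\[
\|\Phi(\bar x+z)-\Phi(\bar x)\|\ge e^{(\mu-\gamma/2)t_1}\|z\|.
\]
Since $\bar x$ is a density point of $X_{t_1}(S)$, one such vector equals $\Delta_{t_1}$ for some $x'\in S$. For this $x'$, the time $t_1$ is expanding. This contradiction completes the proof.
\end{proof}

\end{document}
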